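# Memorizing versus generalizing: certified learning on unseen data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

One can ask two things of a learner. It should eventually find a correct program, as in Gold's inductive inference [5], and it should be able to say how good its hypotheses are, as in statistical learning theory. Menzel and Stephan [12] studied when both can be had for functions from $\mathbb N$ to $\mathbb N$. In their model the number of a hypothesis is its certificate: with probability greater than $\frac n{n+1}$, the $n$'th hypothesis must have error less than $\frac1{n+1}$. The learner may remain silent until it can give this guarantee.

Their paper ends in a dilemma [12, Remark 5.9]. If the number of examples may depend on the distribution but not on the target, the class of all functions is learnable, because a table of the examples soon covers almost all of the probability. If it may depend on neither, then among $\{0,1\}$-valued classes only those of finite VC-dimension survive. They ask for a way out, and for its relation to inductive inference.

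We require the certificate to hold also for the error *conditional on the arguments not yet seen*, which is Wolpert's off-training-set error [19]. We call this *generalizing*. A table is now useless. It is not even evident that anything can be certified: a test turns an unseen argument into a seen one, and nearly all of the remaining probability may lie on one argument where the hypothesis fails. What helps is that the learner chooses the moment of output, and the certificate refers to that moment. We obtain the following results.

- *Known distribution.* An analytic (for instance Borel) class of $\{0,1\}$-valued functions admits generalization under every distribution with infinite support iff it shatters no infinite set. Here the strategy may depend on the distribution and need not be computable. Thus the no-free-lunch situation, in which all labellings of an infinite set are possible, is the only obstacle. Theorem 4.2, our main result, also covers $\mathbb N$-valued functions.
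- *Unknown distribution.* One computable learner generalizes on every recursive function under all these distributions. No strategy that outputs programs does so on a non-recursive function. Under distributions of full support, Ex- and BC-learning can always be combined with generalization. Conversely, computable generalization with total hypotheses implies Ex-learnability.
- *Bounds independent of the target.* Let $S$ be $\{0,1\}$-valued, and let the number of examples depend on the distribution only. The condition is then that the closure of $S$ shatters no infinite set if the distribution is known, and that the closure consists of recursive functions if it is not. Both conditions exclude some classes and admit others of infinite VC-dimension, so both escape the dilemma.

Later refinements of the statistical model classify learning rates by infinite trees [3], treat eventually correct learning [11], and determine the rates that are uniform in the target [7]. Soloveichik [18] showed that all computable classifiers can be approximated by a computable learner when no sample bound is imposed. All of this concerns the ordinary error, which on $\mathbb N$ tends to zero by memorization. Roos, Grünwald, Myllymäki and Tirri [15] bound the difference between the two errors when few arguments repeat; under a fixed distribution on $\mathbb N$, however, almost all examples are eventually repetitions.

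Several of our tools have known origins. Gaining confidence by predicting at a random moment is an idea of Drucker [4]; see also [14]. The advantage of knowing the arguments in advance was studied for mistake bounds in [1], and our splitting condition is an infinite form of the level-constrained trees in [8]. The capacity argument in Section 4 is of the kind used in gambling theory [10] and employs the game-theoretic Lévy law [17]. The weak compactness argument there follows van Handel [6], who builds on Bourgain, Fremlin and Talagrand [2].

We fix an acceptable numbering $\varphi$ and write REC for the class of total recursive functions. Classes are subsets of $\mathbb N^{\mathbb N}$, which carries the product topology, and $\overline S$ is the closure of $S$. A class $S$ is *bounded* if $\{f(x):f\in S\}$ is finite for each $x$, that is, if $\overline S$ is compact. It is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. A *distribution* is always a $\sigma$-additive probability on $\mathbb N$ **with infinite support**, so that unseen arguments never run out. It is *fair* if its support is $\mathbb N$.

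Section 2 sets up the model. Section 3 treats unknown distributions and inductive inference, Section 4 known distributions, and Section 5 bounds on the number of examples.

## 2 Error on Unseen Arguments

**Definition 2.1 (Strategy, Learner).** A **strategy** is a partial map from finite sequences of examples $(x,y)\in\mathbb N\times\mathbb N$ to $\mathbb N\cup\{?\}$ whose domain is closed under prefixes. Its numerical outputs $e_0,e_1,\dots$ are its *hypotheses* and are read as programs. A **learner** is a computable strategy.

A learner **BC-learns** $f$ on a sequence of examples if it outputs infinitely many hypotheses and almost all of them are programs for $f$. It **Ex-learns** $f$ if, in addition, almost all of them are equal. A class is Ex- or BC-learnable if one learner succeeds for each of its members on every sequence of examples containing all arguments.

Given $f$ and a distribution $pr$, the arguments $x_1,x_2,\dots$ are drawn independently, and the example $(x_m,f(x_m))$ is read at *time* $m$. If $pr$ is fair, all arguments occur with probability 1. Put $U_m=\mathbb N\setminus\{x_1,\dots,x_m\}$. Let $wr(e)$ be the set of arguments at which $e$ is *wrong*, meaning that $\varphi_e$ is undefined or differs from $f$. Define
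$$err_m(e)=\max\{\,pr(wr(e)),\ pr(wr(e)\mid U_m)\,\}.$$

**Definition 2.2 (Generalize).** A strategy **generalizes** on $f$ under $pr$ iff for every $n$ the following event has probability greater than $\frac n{n+1}$: the hypothesis $e_n$ is output at some time $\tau_n$, and $err_{\tau_n}(e_n)<\frac1{n+1}$.

It generalizes on $S$ iff it does so on every $f\in S$. It generalizes **uniformly** on $S$ iff there are constants $s_{pr,n}$, independent of $f\in S$, such that this remains true when $\tau_n\le s_{pr,n}$ is added to the event.

Without the second term in $err_m$, uniform generalization is approximation in the sense of [12, Definitions 3.3 and 4.1].

The *next new argument* after time $m$ is the first $x_i\in U_m$. Given $x_1,\dots,x_m$, its law is $pr(\cdot\mid U_m)$. The same holds when $m$ is a stopping time.

**Fact 2.3 (New Arguments).**

(a) *If a strategy generalizes on $f$ under $pr$, then with probability greater than $\frac9{16}$ it outputs $e_3$ and $e_3$ is right at the next new argument.*

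(b) *Let $pr$ have support $\{z_0,z_1,\dots\}$, with $pr(\{z_{k+1},z_{k+2},\dots\})\le\eta2^{-k}pr(z_k)$ for all $k$. Then with probability at least $1-2\eta$ the arguments first appear in the order $z_0,z_1,\dots$.*

*Proof.* For (a), multiply the confidence $\frac34$ by the accuracy $\frac34$. For (b), the first member of $\{z_k,z_{k+1},\dots\}$ to appear differs from $z_k$ with probability at most $\eta2^{-k}$. $\square$

It is convenient to construct hypotheses one at a time. A *rule* is a strategy with at most one hypothesis, and it *stops* when it outputs that hypothesis. Its *risk*, for given $f$ and $pr$, is the expectation of $err$ at that time. Runs without output contribute 0.

**Proposition 2.4 (From Rules to Strategies).** *Let $R_1,R_2,\dots$ be rules such that $R_t$ never stops before time $t$. There is a strategy $L$, computable if the $R_t$ are uniformly computable, whose hypotheses are those of rules $R_{t_0},R_{t_1},\dots$ with $t_0<t_1<\dots$, and which generalizes on $f$ under $pr$ whenever*

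- *each $R_t$ has risk at most $2^{-t}$, and*
- *with probability 1, all $R_t$ remain defined and infinitely many of them stop.*

*Proof.* Put $\tau_{-1}=0$. For $e_n$, wait until some $R_t$ with $t>\max\{\tau_{n-1},2n+1\}$ stops, and output its hypothesis at once. In case of a tie take the least $t$. At each time only finitely many rules have to be consulted.

Under the two assumptions, $e_n$ is output with probability 1, and its expected error is at most $\sum_{t>2n+1}2^{-t}=2^{-2n-1}$. By Markov's inequality, the error reaches $\frac1{n+1}$ with probability at most $(n+1)2^{-2n-1}\le\frac1{2(n+1)}$. $\square$

**Proposition 2.5 (Closure).** *Fix $pr$.*

(a) *If $L$ generalizes uniformly on $S$, then $L$ with its first hypothesis suppressed generalizes on $\overline S$.*

(b) *If $S$ is bounded and $L$ generalizes on $\overline S$, then it does so uniformly.*

*Proof.* Fix $n,s,b$ and the arguments $x_1,\dots,x_s$. The behaviour of $L$ up to time $s$ depends on finitely many values of $f$. For fixed $e$ and $m\le s$, the number $err_m(e)$ is continuous in $f$. Hence the condition "$\tau_n\le s$ and $err_{\tau_n}(e_n)<b$" defines an open set of functions $f$, and the same condition with $\le b$ defines a closed set. Summing over $x_1,\dots,x_s$, we see that the probability of the first condition is lower semicontinuous in $f$ and that of the second is upper semicontinuous.

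For (a), upper semicontinuity shows that on $\overline S$, with probability at least $\frac{n+1}{n+2}$, the hypothesis $e_{n+1}$ is output and has error at most $\frac1{n+2}$.

For (b), take $b=\frac1{n+1}$. The sets of $f$ for which the first probability exceeds $\frac n{n+1}$ are open, increase with $s$, and cover the compact set $\overline S$. So one of them contains $\overline S$. $\square$

## 3 Combining Inductive Learning with Generalization

A proposed program can be tested on one new argument after another. There is at most one first failure, so a randomly chosen test is unlikely to be that one. The learner outputs the program just before the chosen test. The required random bits are obtained from the data by von Neumann's method [13].

**Proposition 3.1 (The Audit).** *For every learner $M$ there is a learner $L$, total if $M$ is, which outputs with some delay a subsequence of the hypotheses of $M$ and has the following property. For all $f$ and $pr$, if with probability 1 the learner $M$ outputs programs for $f$ infinitely often, then $L$ generalizes on $f$ under $pr$.*

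*Proof.* Say that $c$ is *confirmed* on the example $(x,y)$ at time $m$ if $\varphi_c(x)$ halts within $m$ steps with value $y$. *Waiting* means reading further examples and answering ?. The rule $R_t$ is as follows.

1: If $M$ outputs no hypothesis at time $t$, never stop. Otherwise let $c$ be that hypothesis.

2: Take the next $2^{t+1}$ examples and wait until $c$ is confirmed on all of them.

3: Read examples in consecutive pairs until $t+1$ pairs with different arguments have occurred. Each such pair gives a bit, namely whether the smaller argument came first. Let these bits encode $u\in\{1,\dots,2^{t+1}\}$.

4: Repeat $u-1$ times: wait for the next new argument, and then wait until $c$ is confirmed on that example.

5: Output $c$.

If $c$ is a program for $f$, then $R_t$ stops with probability 1. By Proposition 2.4, it remains to show that each of the two terms of $err$ contributes at most $2^{-t-1}$ to the risk.

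Given $c$, let $d=pr(wr(c))$ and $r=2^{t+1}$. Step 2 is completed with probability $(1-d)^r$, and $d(1-d)^r\le\frac1r$. This bounds the first term.

For the second term, condition on everything up to the end of step 3 except the order within the pairs. Then $u$ is uniform and independent of the later examples, while $c$, the time and the set of seen arguments are fixed. Imagine that step 4 is repeated without limit. Let $v$ be the number of the first repetition at whose new argument $c$ is wrong, with $v=\infty$ if there is none. Then $v$ is independent of $u$, and repetition $v$ never ends. So $R_t$ stops with $c$ wrong at the next new argument only if $u=v$. This has probability at most $2^{-t-1}$. $\square$

**Theorem 3.2 (Universal Generalization).**

(a) *There is a total learner $G$ which generalizes on REC under every distribution.*

(b) *Every Ex-learnable class $S$ has a learner which, under every fair distribution, generalizes on $S$ and Ex-learns each $f\in S$ with probability 1. The same holds for BC.*

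*Proof.* For (a), apply Proposition 3.1 to a total learner which ignores the data and outputs every program infinitely often. For (b), apply it to an Ex- or BC-learner of $S$. Both kinds of convergence pass to infinite subsequences. $\square$

The universal approximator of [12] also succeeds on non-recursive functions. For generalization this is impossible, even though the strategy may speak as rarely as it likes.

**Theorem 3.3 (Generalization Yields an Exact Program).** *Let the strategy $L$ generalize on $f$ under every fair distribution. Then there is a finite list, possibly with repetitions, of hypotheses output by $L$ on examples of $f$, such that at all but finitely many arguments more than half of them are right. In particular, $f$ is recursive.*

*Proof.* Suppose there is no such list. Let $T$ be the set of finite argument sequences $\sigma$ at whose end $L$, given the values of $f$, outputs $e_3$. Call this hypothesis $h_\sigma$. The set $T$ is prefix-free and does not contain the empty sequence. For a distribution $p$, write $p(\sigma)$ for the product of the probabilities of the entries of $\sigma$, and extend this additively to sets of sequences.

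Put $\eta=\frac1{200}$. We construct distinct numbers $z_k$ and positive rationals $w_k$, starting from $z_0=0$ and $w_0=1$, and let $pr(z_k)$ be proportional to $w_k$. Let $Z_k=\{z_0,\dots,z_k\}$ and $p_k=pr(\cdot\mid Z_k)$. Note that $p_k$ depends only on $w_0,\dots,w_k$.

In step $k$, let $T_k$ consist of those $\sigma\in T$ which contain $z_k$ and have all entries in $Z_k$. Choose a finite $F_k\subseteq T_k$ with $p_k(T_k\setminus F_k)\le\eta2^{-k}$, and put $q_k=p_k(F_k)$.

- If $q_k\le\eta2^{-i}$, where $i$ is the number of earlier cheap steps, call the step *cheap*. Let $z_{k+1}$ be the least number outside $Z_k$.
- Otherwise choose $z_{k+1}\notin Z_k$ such that those $\sigma\in F_k$ for which $h_\sigma$ is right at $z_{k+1}$ have total $p_k$-weight at most $q_k/2$. This is possible by our supposition, since the weights are rational.

Then choose $w_{k+1}$ so small that $2w_{k+1}\le\eta2^{-k}w_k$ and $(1-2w_{k+1})^{|\sigma|}\ge1-\eta$ for all $\sigma\in F_k$.

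The weights after $w_k$ sum to at most $2w_{k+1}$. So Fact 2.3(b) applies, and $pr(F_k)\ge(1-\eta)q_k$. Since the $F_k$ are disjoint subsets of a prefix-free set,
$$\sum_kq_k\le\frac1{1-\eta}.$$
In particular $q_k\to0$. Hence there are infinitely many cheap steps, and $pr$ is fair.

If the arguments first appear in order and $e_3$ is output after some $\sigma\in T_k$, then the next new argument is $z_{k+1}$. Moreover $pr(\sigma)\le p_k(\sigma)$ for such $\sigma$. A wrong order, the sets $T_k\setminus F_k$, and the cheap steps each account for probability at most $2\eta$. So the probability that $e_3$ is output and right at the next new argument is at most
$$6\eta+\frac1{2(1-\eta)}<\frac9{16}.$$
This contradicts Fact 2.3(a).

Given the list, $f(x)$ is computed for almost all $x$ by running its programs in parallel until more than half of them agree. $\square$

With total hypotheses, the exact program can also be found.

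**Corollary 3.4 (Total Hypotheses).** *Consider only learners whose hypotheses on examples of functions in $S$ are programs for total functions. Such a learner generalizing on $S$ under all fair distributions exists iff such an Ex-learner for $S$ exists.*

*Proof.* One direction is Proposition 3.1. For the other, let $L$ generalize on $S$. Then $L$ is defined on every finite sequence of examples of an $f\in S$, since each has positive probability.

A *candidate* consists of a finite table and a nonempty finite list of example sequences. It is *available* if all examples in these sequences have been seen and $L$ outputs a hypothesis on each sequence. An available candidate describes a total function: use the table where it is defined, and elsewhere the least among the most frequent values of these hypotheses.

At time $m$, examine the first $m$ candidates in an effective enumeration. Output a canonical program for the first available one which agrees with the data, or for the zero function if there is none. By Theorem 3.3, a correct candidate eventually becomes available. Each incorrect one is never available or is eventually refuted for good. So this learner Ex-learns $S$. $\square$

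## 4 Generalization under a Known Distribution

From now on a strategy may be designed for a particular $pr$. Its hypotheses will merely be finite tables, continued by 0, but the tables will extend beyond the arguments seen.

**Definition 4.1 (Splitting).** $S$ **splits** the infinite set $A=\{a_0<a_1<\dots\}$ iff there are functions $f_\alpha\in S$, $\alpha\in\{0,1\}^{\mathbb N}$, with the following property. If $\alpha$ and $\beta$ first differ at position $k$, then $f_\alpha$ and $f_\beta$ agree at $a_0,\dots,a_{k-1}$ and differ at $a_k$.

A $\{0,1\}$-valued class splits $A$ iff it *shatters* $A$, that is, iff every function $A\to\{0,1\}$ has an extension in the class. Indeed, the bits of $\alpha$ can be chosen successively so as to produce any prescribed values.

**Theorem 4.2 (Splitting Is the Only Obstacle).** *For an analytic class $S\subseteq\mathbb N^{\mathbb N}$, the following are equivalent.*

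(1) *For every distribution $pr$ there is a strategy which generalizes on $S$ under $pr$.*

(2) *$S$ splits no infinite set.*

*Proof.* (1) $\Rightarrow$ (2). Let $S$ split $A$. Choose $pr$ on $a_0,a_1,\dots$ as in Fact 2.3(b), with $\eta=\frac1{64}$, and choose $\alpha$ by fair coin tosses. Only the values of $f_\alpha$ on $A$ matter, and they depend continuously on $\alpha$.

Fix a strategy and an argument sequence in which the $a_k$ first appear in order. Consider the event that $e_3$ is output while exactly $a_0,\dots,a_{k-1}$ have been seen. This event, and $e_3$ on it, are determined by $\alpha_0,\dots,\alpha_{k-1}$. At most one value of $\alpha_k$ then makes $e_3$ right at $a_k$. So, averaged over $\alpha$ and the arguments, the probability in Fact 2.3(a) is at most $\frac12+\frac1{32}<\frac9{16}$. The strategy therefore fails on some $f_\alpha$.

(2) $\Rightarrow$ (1). Fix $pr$ and $t$, and put $\epsilon=2^{-t}/44$. By Proposition 2.4 it suffices to find a total rule which never stops before time $t$ and which, on every $f\in S$, stops with probability 1 and has risk at most $44\epsilon$.

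Part (a) replaces random sampling by a fixed sequence of prediction problems. Parts (b) and (c) show that $S$ is negligible for an associated capacity. Parts (d) and (e) turn this into a rule.

**(a) Blocks.** Let $X$ be the support of $pr$, and let $\eta_j=\epsilon2^{-j-1}$. We choose even times $t\le m_0<m_1<\dots$ and divide $X$ into consecutive nonempty finite blocks $B_0,B_1,\dots$.

Given $B_0,\dots,B_{j-1}$, take $m_j$ so large that, with probability at least $1-\eta_j$, both of the following have happened by time $m_j$:

- all members of these blocks have appeared;
- at least $\log_2(1/\eta_j)$ of the pairs $(x_{2i-1},x_{2i})$ consist of different arguments.

Let $\mu_j$ be the unconditional law of the next new argument after time $m_j$. It gives mass at most $\eta_j$ to the earlier blocks. So we can choose the next block with $\mu_j(B_j)\ge1-2\eta_j$. Put
$$\nu_j=\mu_j(\cdot\mid B_j),\qquad Y_j=\mathbb N^{B_j},\qquad d_j(y,y')=\nu_j(\{x\in B_j:y(x)\ne y'(x)\}).$$

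Restricting all functions to $X$, we regard $S$ as an analytic subset of $\Omega=\prod_jY_j=\mathbb N^X$. It still splits no infinite set. A *node* is a sequence $\sigma\in Y_0\times\dots\times Y_{j-1}$, with $|\sigma|=j$. The empty node is $\lambda$, and $\omega|j$ is the node formed by the first $j$ blocks of $\omega\in\Omega$.

Call a finitely supported probability $P$ on $Y_j$ *uncertain* if
$$\sum_yP(y)\,d_j(h,y)\ge\epsilon\quad\text{for every }h\in Y_j.$$
For example, the uniform probability on two everywhere different members of $Y_j$ is uncertain. Choosing an uncertain $P_\sigma$ on $Y_{|\sigma|}$ at each node, as the conditional law of the next block, defines a Borel probability $Q$ on $\Omega$. We call $Q$ a *source*; this is a block version of the sources of Santha and Vazirani [16].

**(b) Every source gives measure 0 to every compact $K\subseteq S$.** Suppose $Q(K)>0$. For $x\in B_j$ put
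$$\xi_x(\omega)=1-\max_vP_{\omega|j}(\{y:y(x)=v\}).$$
Taking for $h(x)$ a maximizing value, we get $\sum_x\nu_j(x)\xi_x(\omega)\ge\epsilon$ for all $\omega$. So there are $b_j\in B_j$ with $\int_K\xi_{b_j}\,dQ\ge\epsilon Q(K)$.

Along some infinite set $I$ of indices, the $\xi_{b_j}$ converge weakly in $L^2(Q)$ to a Borel function $\xi\ge0$. Then $C=K\cap\{\xi>0\}$ has positive measure.

We claim that for every Borel set $D\subseteq C$ of positive measure and all sufficiently large $j\in I$, the value $\omega(b_j)$ is not almost surely constant on $D$. Let $\gamma=\int_D\xi\,dQ>0$. Choose a set $F$, depending on finitely many blocks, with $Q(F\triangle D)<\gamma/3$. Suppose that $F$ depends only on $\omega|j$ and that $\omega(b_j)=v$ almost surely on $D$. Then
$$\int_F\xi_{b_j}\,dQ\le Q(F\cap\{\omega(b_j)\ne v\})\le Q(F\setminus D)<\gamma/3.$$
Hence $\int_D\xi_{b_j}\,dQ<2\gamma/3$. By weak convergence, this fails for all large $j\in I$, which proves the claim.

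Start with $C$. Given $2^k$ subsets of $C$ of positive measure, use the claim to choose an argument $a_k=b_j$, larger than those chosen before, whose value is almost surely constant on none of them. Replace each set by two subsets of positive measure on which $\omega(a_k)$ takes two different fixed values.

In this way each $\alpha\in\{0,1\}^{\mathbb N}$ prescribes values at $a_0,a_1,\dots$. Any finitely many of them are realized in $K$. By compactness, some $f_\alpha\in K$ realizes them all. So $S$ splits $\{a_0,a_1,\dots\}$, a contradiction.

**(c) A capacity.** A *supermartingale* is a function $W$ from nodes to $[0,\infty]$ such that
$$\sum_yP(y)W(\sigma y)\le W(\sigma)$$
for every node $\sigma$ and every uncertain $P$ on $Y_{|\sigma|}$. Constants are supermartingales, and so are positive multiples, countable sums, increasing limits and arbitrary infima of supermartingales.

Say that $W$ *covers* $A\subseteq\Omega$ if $\liminf_jW(\omega|j)\ge1$ for all $\omega\in A$. Let $V_A\le1$ be the pointwise infimum of all supermartingales covering $A$, and put $c(A)=V_A(\lambda)$. Then $c$ is monotone and countably subadditive. We show that $c(S)=0$.

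We use Choquet's theorem [9, Theorem 30.13] in the following form. Let $c$ be a monotone function from the subsets of a Polish space to $[0,1]$ such that

(i) $c(\bigcup_nA_n)=\lim_nc(A_n)$ for every increasing sequence of sets;

(ii) $c(K)=\inf\{c(O):O\supseteq K\text{ open}\}$ for every compact $K$.

Then $c(A)=\sup\{c(K):K\subseteq A\text{ compact}\}$ for every analytic $A$.

*Verification of* (i). We first show that $N_A=\{\omega\in A:\liminf_jV_A(\omega|j)<1\}$ satisfies $c(N_A)=0$. Fix rationals $0<p<q<1$. For each node $\sigma$ with $V_A(\sigma)<p$, choose a bounded supermartingale $W_\sigma$ covering $A$ with $W_\sigma(\sigma)=p$. This is possible by truncating at 1 and adding a constant.

Define $W$ along every path as follows. It starts at 1 and stays constant until a node $\sigma$ with $V_A(\sigma)<p$ is reached. From there it equals $W(\sigma)W_\sigma/p$, until $W_\sigma\ge q$. Then the procedure is repeated from the current value.

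This $W$ is a supermartingale. If $\omega\in A$ and $V_A(\omega|j)<p$ infinitely often, then infinitely many phases are completed along $\omega$, each multiplying $W$ by at least $q/p$. Freeze $W$ when it reaches $k$, and divide by $k$. The result covers all such $\omega$ and starts at $1/k$. Letting $k\to\infty$ and taking the union over $p$ gives $c(N_A)=0$.

Now let $A_n$ increase to $A$. The supermartingale $\lim_nV_{A_n}$ covers $A\setminus\bigcup_nN_{A_n}$. By subadditivity, $c(A)\le\lim_nc(A_n)$, which proves (i).

*Verification of* (ii). Let $K$ be compact. The nodes $\omega|j$ with $\omega\in K$ form a finitely branching tree. Let $K_r$ be the open set of all $\omega$ with $\omega|r$ in this tree. The $K_r$ decrease to $K$.

For $|\sigma|\ge r$, let $v_r(\sigma)$ be 1 if the first $r$ blocks of $\sigma$ form a node of the tree, and 0 otherwise. For shorter nodes put
$$v_r(\sigma)=\sup_{P\text{ uncertain}}\sum_yP(y)v_r(\sigma y).$$
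Then $v_r$ is a supermartingale covering $K_r$. The $v_r$ decrease to a function $v\le1$ which vanishes off the tree. Since the tree is finitely branching, $v$ satisfies the displayed equation at every node.

Given $\delta>0$, choose at each node $\sigma$ a $P_\sigma$ which attains the supremum for $v$ up to $\delta2^{-|\sigma|-1}$. The resulting source satisfies
$$Q(K_r)\ge\int v(\omega|r)\,dQ\ge v(\lambda)-\delta$$
for all $r$, so $Q(K)\ge v(\lambda)-\delta$. On the other hand, Fatou's lemma gives $Q(K)\le W(\lambda)$ for every source $Q$ and every supermartingale $W$ covering $K$. Thus
$$c(K)\le\inf_rc(K_r)\le v(\lambda)\le\sup_QQ(K)\le c(K).$$
This proves (ii), and also $c(K)=\sup_QQ(K)$. By (b) and Choquet's theorem, $c(S)=0$.

**(d) Predictions and stakes.** Choose a supermartingale $W\le1$ which covers $S$ and has $W(\lambda)\le\frac12$. For a node $\sigma$ of length $j$, let $\Gamma=\sup_yW(\sigma y)-W(\sigma)$. If $\Gamma\le0$, put $\Delta_\sigma=0$ and let $h_\sigma\in Y_j$ be arbitrary. Otherwise choose $h_\sigma$ such that
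$$\Delta_\sigma:=W(\sigma h_\sigma)-W(\sigma)\ge\Gamma/2.$$
In both cases $0\le\Delta_\sigma\le1$. We claim that for all $y\in Y_j$, with $d=d_j(h_\sigma,y)$,
$$W(\sigma y)-W(\sigma)\le\Delta_\sigma\,(4-d/\epsilon).\tag{$*$}$$

This is clear if $\Gamma\le0$. If $\Gamma>0$ and $d\le2\epsilon$, it follows from $\Gamma\le2\Delta_\sigma$. If $\Gamma>0$ and $d>2\epsilon$, put mass $\epsilon/d<\frac12$ on $y$ and the rest on $h_\sigma$. By the triangle inequality this probability is uncertain. The supermartingale inequality then yields $W(\sigma y)-W(\sigma)\le\Delta_\sigma(1-d/\epsilon)$, and $(*)$ follows.

Fix $f\in S$. Write $\Delta_j=\Delta_{f|j}$ and $h_j=h_{f|j}$, and let $\ell_j$ be the $d_j$-distance between $h_j$ and the restriction of $f$ to $B_j$. Sum $(*)$ along $f$. Using first $W(f|j)\to1$ and then $W\ge0$, we obtain
$$\sum_j\Delta_j\ge\frac18,\qquad\sum_{j\le r}\Delta_j\ell_j\le\epsilon\Big(\frac12+4\sum_{j\le r}\Delta_j\Big)\quad\text{for all }r.$$

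Let $u$ be uniform in $[0,1]$, and let $J$ be the least $j$ with $u<8(\Delta_0+\dots+\Delta_j)$. By the first inequality, $J$ exists with probability 1. The event $J=j$ has probability at most $8\Delta_j$. It has probability 0 beyond the first index, if any, at which the partial sum of the $\Delta_j$ reaches $\frac18$. Up to that index the partial sums are at most $\frac98$. The second inequality therefore gives
$$\mathbf E\,\ell_J\le8\epsilon\Big(\frac12+\frac92\Big)=40\epsilon.$$

**(e) The rule.** Let the binary digits of $u$ record, for the successive pairs $(x_{2i-1},x_{2i})$ with different entries, whether the smaller entry came first. Then $u$ is uniform and independent of the sequence of unordered pairs. In particular it is independent of all sets $U_{m_j}$.

Ideally, the rule stops at time $m_J$. It outputs a program for the function which has the observed values at seen arguments, follows $h_J$ on the rest of $B_J$, and is 0 elsewhere.

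For fixed $j$, this hypothesis is right at all seen arguments, so its error equals the conditional term of $err_{m_j}$. For our fixed $f$, that term depends only on $U_{m_j}$, and by the definition of $\mu_j$ its expectation is at most $\ell_j+2\eta_j\le\ell_j+\epsilon$. By independence, the ideal rule has risk at most $41\epsilon$.

The actual rule imitates the ideal one at time $m_j$ if it has seen all of $B_0,\dots,B_{j-1}$ and the known digits of $u$ decide the comparison with $8(\Delta_0+\dots+\Delta_j)$. Note that these blocks determine $\Delta_0,\dots,\Delta_j$ and $h_j$. Otherwise it stops at once with a program for the zero function.

The second case requires that the event in (a) fails or that $u$ lies within $\eta_j$ of the threshold. This has probability at most $3\eta_j$, and $\sum_j3\eta_j=3\epsilon$. So the actual rule stops with probability 1 and has risk at most $44\epsilon$. $\square$

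**Remark 4.3 (Definability).** Under the continuum hypothesis, the theorem fails for arbitrary classes. Enumerate the infinite sets $A_\xi\subseteq\mathbb N$ and the closed sets $K_\xi\subseteq\{0,1\}^{\mathbb N}$ of positive coin-tossing measure, for $\xi<\omega_1$. Choose $g_\xi:A_\xi\to\{0,1\}$ extended by no earlier $f_\zeta$. Then choose $f_\xi\in K_\xi$ extending no $g_\zeta$ with $\zeta\le\xi$; only countably many null sets have to be avoided.

The class of all $f_\xi$ shatters no infinite set and has outer measure 1. Now take $pr$ as in (1) $\Rightarrow$ (2), with $A=\mathbb N$. The functions on which a given strategy generalizes form a Borel set, by the proof of Proposition 2.5, and its measure is less than 1. So no strategy generalizes on this class.

## 5 Bounds Independent of the Target

We return to the setting of the dilemma, where the number of examples may depend on $pr$ but not on $f$.

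**Theorem 5.1 (Unknown Distribution).** *For a bounded class $S$, the following are equivalent.*

(1) *One strategy generalizes uniformly on $S$ under all fair distributions.*

(2) *The learner $G$ of Theorem 3.2 generalizes uniformly on $S$ under all distributions.*

(3) $\overline S\subseteq\mathrm{REC}$.

*Proof.* (1) implies (3) by Proposition 2.5(a) and Theorem 3.3. (3) implies (2) by Theorem 3.2(a) and Proposition 2.5(b). Finally, (2) implies (1). $\square$

A learner is *weakly consistent on $S$* if for each $x$ there is a $b_x\ge x$ such that, given examples of any $f\in S$ which include the arguments $0,\dots,b_x$, it outputs a hypothesis that is right at $x$. By [12, Remark 4.11], $S$ has a learner combining Ex-learning with approximation under all fair distributions iff it has an Ex-learner that is weakly consistent on $S$.

**Corollary 5.2 (Ex-Learning with Uniform Generalization).** *For a bounded class $S$, the following are equivalent.*

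(1) *Some learner, under every fair distribution, generalizes uniformly on $S$ and Ex-learns each $f\in S$ with probability 1.*

(2) *$\overline S\subseteq\mathrm{REC}$, and $S$ has an Ex-learner that is weakly consistent on $S$.*

*Proof.* Uniform generalization implies approximation. So (1) implies (2) by Theorem 5.1 and the result just quoted.

Conversely, let $M$ be the Ex-learner in (2). Finitely many examples of a function $g\in\overline S$ are always examples of some member of $S$. So on a sequence of examples of $g$ containing all arguments, $M$ either converges to a program for $g$ or changes its hypothesis infinitely often.

Fix a computable list in which every program occurs infinitely often. Let $M'$ copy $M$, except that at the $i$'th change of hypothesis it outputs the $i$'th program of the list. Then $M'$ still Ex-learns $S$, and it outputs correct programs infinitely often on every $g\in\overline S$. Apply Propositions 3.1 and 2.5(b). $\square$

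For the next theorem, an *oracle for $pr$* supplies finitely supported rational approximations to $pr$, to any requested accuracy in total variation. A subset of $\{0,1\}^{\mathbb N}$ is *effectively closed* if its complement is a recursively enumerable union of cylinders.

**Theorem 5.3 (Known Distribution).** *A bounded class $S$ has, for every distribution, a strategy generalizing uniformly on it iff $\overline S$ splits no infinite set. If, in addition, $S$ is $\{0,1\}$-valued and $\overline S$ is effectively closed, then one algorithm with an oracle for $pr$ serves for all distributions.*

*Proof.* The equivalence follows from Proposition 2.5 and Theorem 4.2 applied to $\overline S$.

For the second assertion, take the rule from the proof of Theorem 4.2 for $\overline S$ and $t+2$. Its probability of stopping by time $s$ is continuous in $f$ and increases to 1 on the compact set $\overline S$. So for some $s$ it exceeds $1-2^{-t-2}$ throughout $\overline S$. Choose $k$ such that, with probability greater than $1-2^{-t-2}$, the first $s$ arguments are all at most $k$.

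Follow the rule as long as all arguments are at most $k$, and output the zero function at time $s$ if no hypothesis has been produced. This modified rule and its hypotheses are described by a finite table. It always stops between times $t$ and $s$, and its risk is less than $2^{-t}$ on $\overline S$.

The risk of any such table is a real number computable from $f$ and the oracle, since all denominators $pr(U_m)$ are positive. By compactness and effective closedness, the statement "the risk is less than $2^{-t}$ for all $f\in\overline S$" is semidecidable relative to the oracle. A search therefore finds a suitable $R_t$. Now apply Propositions 2.4 and 2.5(b). $\square$

**Example 5.4 (Between the Two Extremes).** All of the following classes are $\{0,1\}$-valued.

(a) Take the characteristic functions of $\emptyset$ and of the finite sets $F$ with $|F|\le\min F$. This class is closed and consists of recursive functions, so $G$ generalizes uniformly on it. Its VC-dimension is infinite, since it shatters each set $\{m,\dots,2m-1\}$.

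(b) $G$ generalizes on the functions which are 0 almost everywhere. Their closure is $\{0,1\}^{\mathbb N}$, so for some $pr$ no strategy does so uniformly, even if it is designed for $pr$.

(c) For $f\in\mathrm{REC}$, take the characteristic function of the set of codes of nonempty initial segments of $f$. This class has VC-dimension 1 [12, Example 5.8]. Its closure corresponds to all chains of nonempty strings that are closed under nonempty prefixes. It is effectively closed, has VC-dimension 1, and contains non-recursive functions. So an algorithm with an oracle for $pr$ generalizes uniformly on the class, whereas no single strategy without it does so for all $pr$. The distinction drawn in [12, Remarks 3.6] between bounds that depend on $pr$ and learners that know $pr$ thus decides learnability here.

(d) Divide $\mathbb N$ into blocks indexed by the nodes of a tree. A node at depth $k$ has a block of size $k+1$ and one child for each labelling of that block. Each branch defines a function, which labels the blocks along the branch as prescribed and is 0 elsewhere. This class is compact. No two arguments from different blocks are shattered: for incomparable nodes their values cannot both be 1, and for comparable nodes a 1 in the later block determines the earlier block. So Theorem 5.3 applies. Yet every nonempty relatively open subclass has infinite VC-dimension. By Baire's theorem, the class is not even a countable union of classes of finite VC-dimension.

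**Remark 5.5 (Open Questions).** Our characterizations of uniform generalization use compactness, and we do not know the right conditions for unbounded classes. The lower bound in Theorem 4.2 uses a distribution supported on the split set; what is the condition for $\mathbb N$-valued classes if only fair distributions are admitted? Finally, our rules make no attempt to save examples. How many distinct examples does a certificate for unseen data require?
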